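# How many prototypes does the bandit passive-aggressive algorithm store?

Claude

*Autonomous unpublished manuscript*

## Abstract

The kernel form of the Bandit Passive-Aggressive algorithm stores a prototype whenever it meets a positive loss, however small. We count these updates on i.i.d. streams that are one-versus-all separable, when every label is played with probability bounded away from zero. Let $B$ be the squared radius-to-margin ratio, the usual perceptron mistake bound. For every bounded kernel and every such distribution, a separatrix receives in expectation at most $(\log T)^{2\lfloor B\rfloor+o(1)}$ updates of loss above $1/T$ in $T$ rounds. For the hard-margin update and non-integer $B$, this exponent is attained by distributions depending on $T$. If the inputs have a bounded, compactly supported density and the kernel is linear or Laplacian, the expected number of *all* updates is polylogarithmic.

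**Keywords:** Bandit classification, Passive-aggressive learning, Sparsity, Kernel methods, Random projections

## 1. Introduction

In bandit classification, a learner proposes a label and is only told whether it was right (Kakade et al. (2008)). Zhong and Daucé address this problem with a one-versus-all (OVA) version of the passive-aggressive update of Crammer et al. (2006), which they call BPA. One of their main motivations is sparsity: a round with zero loss leaves nothing to store. They bound the cumulative squared loss on separable data and infer that the number of prototypes is finite. They then analyse the classifier reached after the last update, under a convexity assumption on the classes.

A summable sequence may however have infinitely many non-zero terms. On convex classes with a positive density, the linear hard-margin algorithm almost surely has no last update (see Section 4). This raises the question studied here: *how fast does the number of prototypes grow?*

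The loss bound allows a linear growth, and an unfavourable ordering of the data produces one. We show that independent sampling, together with exploration, brings the count down to a power of $\log T$. The perceptron bound turns out to govern the *exponent* of this power.

## 2. Outlook

### 2.1. Bandit passive-aggressive learning

Let $\phi$ map the inputs to a separable Hilbert space $\mathcal H$, with $\|\phi(x)\|\le1$. For labels $k,y\in\{1,\dots,K\}$, $K\geq2$, put $s_k(y)=1$ if $y=k$ and $s_k(y)=-1$ otherwise.

> **Algorithm 1** (BPA, after Zhong and Daucé). Parameter $C\in(0,\infty]$.
> Set $w_1=\dots=w_K=0$. At each round $t$:
> 1. Read $x_t$, choose $k=\tilde y_t$, and read whether $k=y_t$.
> 2. Set $z=s_k(y_t)\phi(x_t)$ and $l_t=[1-\langle w_k,z\rangle]_+$.
> 3. Set $w_k\leftarrow w_k+\dfrac{l_t}{\|z\|^2+1/(2C)}\,z$.

We work under two assumptions.

* **(S) Separable stationary stream.** Each $(x_t,y_t)$ is drawn from a fixed distribution, independently of the past. There are $u_1,\dots,u_K\in\mathcal H$ with $\|u_k\|^2\le B$ and $s_k(y_t)\langle u_k,\phi(x_t)\rangle\ge1$ almost surely.
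* **(E) Exploration.** Given the past and the current example, every label is played with probability at least $\rho>0$.

The $\varepsilon$-greedy policy satisfies (E) with $\rho=\varepsilon/K$. Note that $B\ge1$. For features of norm at most $R$, rescaling replaces $B$ by $R^2\max_k\|u_k\|^2$. Our object of study is
$$N_k(T,\tau)=\#\{t\le T:\ \tilde y_t=k,\ l_t>\tau\}.$$
In particular, $N_k(T,0)$ is the number of prototypes of the $k$-th separatrix.

### 2.2. Sparse online learning

The standard analysis (Crammer et al. (2006)) gives $N_k(T,\tau)=O(1/\tau^2)$ for fixed $B$ and $C$. Summing the step sizes improves this to $O(1/\tau)$, see (A.2). Neither bound is informative at $\tau=1/T$.

Existing guarantees on the number of prototypes concern other algorithms. Mistake-driven rules make finitely many updates on separable data, also under bandit feedback (Beygelzimer et al. (2019)). Other methods discard or project prototypes (Dekel et al. (2008), Orabona et al. (2009), Koppel et al. (2019)). Logarithmic update counts are classical when the problem is solved again after each violation (Clarkson (1995), Gärtner and Welzl (2001)). There, the current solution depends only on the *set* of past examples, which fails for Algorithm 1.

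### 2.3. Random projections

With $C=\infty$, each separatrix follows the relaxation method of Agmon (1954) and Motzkin and Schoenberg (1954), on randomly drawn half-spaces. The closest results are linear convergence rates for such projections (Leventhal and Lewis (2010), and Evron et al. (2023) for separable classification). They give an $O(\log(1/\tau))$ count, with a factor that depends on the number of constraints or on an error-bound constant of the sampling distribution. The margin does not control that factor. We know of no earlier distribution-free bound better than $O(1/\tau)$.

## 3. Our approach

### 3.1. Stationary separable case

Put $r=\min(\lfloor B\rfloor,\dim\mathcal H)$.

**Theorem 1.** *Assume (S) and (E). Let $T\ge3$, $0<\tau\le1/3$ and $M=\rho^{-1}\log T\,\log(1/\tau)$. There is a constant $c$, depending only on $B$ and $C$, such that for every $k$,*
$$\mathbb E\,N_k(T,\tau)\le c\,(M\log M)^r .$$
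*Moreover, for $0<\beta<1$, we have $N_k(T,\tau)\le c\,(M\log(M/\beta))^r$ with probability at least $1-\beta$.*

(proof in Appendix A)

The idea is the following. In a long run of updates, the pigeonhole principle gives two distant periods of similar duration and similar total step size. Since the data are i.i.d., most of the later period contains no example that was badly violated at the start of the earlier one. The examples updated there are therefore nearly orthogonal, or obtuse, to the displacement in between. Each time the number of updates is multiplied by about $M\log M$, we thus gain one more nearly orthogonal direction. The margin leaves room for only $r$ of them.

The proof follows a single separatrix. It applies as well to the supervised binary algorithms PA and PA-II, where every example is observed.

Theorem 1 also gives a compression statement. An update with $l_t\le\tau$ moves $w_k$ by at most $\tau\sqrt B$. Taking $\tau=T^{-2}$, each final separatrix is within $\sqrt B/T$ of a sub-sum with $(\log T)^{2r+o(1)}$ terms in expectation, for fixed $B$, $C$ and $\rho$.

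### 3.2. Tightness

**Theorem 2.** *Fix $B>1$, an integer $1\le m<B$, $K\ge2$ and $0<\rho\le1/K$. There is $c>0$ such that, for all large $T$, some finitely supported distribution in a Euclidean unit ball satisfies (S) for the linear kernel and has the following property. For $C=\infty$ and every policy satisfying (E), with probability at least $1/2$,*
$$N_1(T,1/T)\ge c\left(\frac{\log^2T}{\log\log T}\right)^{m}.$$
*If the distribution is required to lie in $\mathbb R^m$, the same holds with the lower bound divided by $\log T$.*

(proof in Appendix B)

For non-integer $B$, take $m=\lfloor B\rfloor$. The worst case of $\mathbb E N_k(T,1/T)$ for the hard-margin algorithm is then exactly
$$(\log T)^{2\lfloor B\rfloor+o(1)} .$$
For integer $B$, the exponent lies between $2B-2$ and $2B$. In a fixed dimension $d<B$, it lies between $2d-1$ and $2d$.

### 3.3. Kernel extension

To count all prototypes, we must show that extremely small positive losses are rare. We do so for the two kernels used in the experiments of Zhong and Daucé.

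**Theorem 3.** *Assume (S) and (E), and let $x_t$ have a bounded density supported in a compact set $X\subset\mathbb R^d$. Fix the distribution, the kernel, $C$ and $\rho$.*

1. *For the linear kernel, $\mathbb E N_k(T,0)=O\big((\log^2T\,\log\log T)^r\big)$.*
2. *For the Laplacian kernel $\exp(-\|x-x'\|/\sigma)$, the same bound holds when $d$ is odd. When $d$ is even, $\mathbb E N_k(T,0)=O\big((\log^4T\,\log\log T)^r\big)$.*

(proof in Appendix C)

No convexity is needed. For the Laplacian kernel, (S) holds for some $B$ as soon as the class supports are pairwise disjoint, because its Hilbert space contains all smooth compactly supported functions. In that case, a session of $T$ rounds costs $T(\log T)^{O(1)}$ kernel evaluations in expectation, with no budget and no pruning.

## 4. Examples

In place of simulations, we give three examples that delimit the results. All use the linear kernel, $C=\infty$ and uniformly random responses.

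**Convex classes.** Let each class have a positive density on a convex body. After an update of $w_k$, the current example lies exactly on the margin hyperplane, and almost surely in the interior of its class. A set of positive probability then violates the margin, so another update of $w_k$ almost surely follows. The count in Theorem 3 is thus unbounded.

**Sorted stream.** Take $x_t=1/(1+t/T)\in\mathbb R$ with label 1, so that $B=4$. An update at time $t$ sets $w_1=1+t/T$, and every later example then has loss at least $1/(2T)$. There are $T/K$ such updates on average. Theorem 1 therefore fails for arbitrary orderings.

**Two atoms.** Take two equally likely unit vectors at an obtuse angle less than $\pi$, both with label 1. Each update of $w_1$ on one of them leaves the other violated. Hence $\mathbb E N_1(T,0)$ is linear in $T$. A distribution-free bound must have a threshold $\tau>0$.

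## 5. Conclusion

On separable i.i.d. data with exploration, BPA makes polylogarithmically many non-negligible updates. For the hard-margin rule and non-integer $B$, the worst-case exponent at threshold $1/T$ is $2\lfloor B\rfloor$. With a bounded, compactly supported density and a linear or Laplacian kernel, the whole prototype set is polylogarithmic.

The exponent is large when the margin is small, so these are statements about growth rates and not numerical predictions. We do not know the best exponent for a fixed density. The purely greedy policy is not covered.

## Appendix A. Proof of Theorem 1

Fix $k$. Write $u=u_k$, let $w_t$ be the $k$-th separatrix after round $t$, and let $z_t=s_k(y_t)\phi(x_t)$, with law $\mu$. Then $w_t=w_{t-1}+\alpha_tz_t$, with $\alpha_t\ge0$ and $\alpha_t=0$ when $\tilde y_t\ne k$. With $S=1+1/(2C)$, the update rule gives
$$\alpha_t>0\ \Rightarrow\ \langle w_t,z_t\rangle\le1,\qquad \tilde y_t=k\ \Rightarrow\ 1-\langle w_{t-1},z_t\rangle\le S\alpha_t. \tag{A.1}$$
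Also, $\|w_t-u\|^2-\|w_{t-1}-u\|^2\le-2\alpha_tl_t+\alpha_t^2\|z_t\|^2\le0$. Hence $\|w_t\|\le2\|u\|$, and
$$\sum_{t\le T}\alpha_t\le\langle w_T,u\rangle\le2B. \tag{A.2}$$
For an interval $I$ of rounds, call $\Lambda(I)=\sum_{t\in I}\alpha_t$ its *mass*. The displacement over $I$ has norm at most $\Lambda(I)$.

### A.1. Rank of an interval

Put $\delta=(\lfloor B\rfloor+1-B)/(2B^2)$, so that $0<\delta<1/B$. Say that $I$ has *rank at least $p$* if the convex hull of $\{z_t:t\in I,\ \alpha_t>0\}$ contains $p$ points with pairwise inner products at most $\delta$. The next lemma is a classical fact about obtuse families.

**Lemma 1.** *No interval has rank at least $r+1$.*

*Proof.* Let $v_0,\dots,v_r$ be such points. They satisfy $\|v_i\|\le1$ and $\langle u,v_i\rangle\ge1$.

If $r=\lfloor B\rfloor$, then $(r+1)^2\le B\|\sum v_i\|^2\le B(r+1)(1+r\delta)$. This gives $r+1-B\le B^2\delta$, contrary to the choice of $\delta$.

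If $r=\dim\mathcal H$, the points are linearly dependent. Since $\langle u,v_i\rangle\ge1$, a dependence has coefficients of both signs. Write it as $v=\sum_{i\in A}a_iv_i=\sum_{i\in A'}a_iv_i$, with $A,A'$ disjoint and non-empty and all $a_i>0$. Let $a,a'$ be the two sums of coefficients. Then $aa'\le\langle u,v\rangle^2\le B\|v\|^2\le B\delta\,aa'$, contrary to $\delta<1/B$. ∎

### A.2. Sampling events

Fix $a\ge1$ and set
$$g=\lceil12a/\rho\rceil,\quad m=\lceil4S/\delta\rceil+1,\quad n_1=\lfloor\log_2T\rfloor+1,\quad n_2=\lfloor\log_2(2BS/\tau)\rfloor+1,$$
and $n=g\,m\,n_1n_2$. Let the process continue after round $T$, with uniform responses.

Call an update of the $k$-th separatrix *large* if its loss exceeds $\tau$. Let $\sigma_i$ be the time of the $i$-th large update, with $\sigma_0=0$. These are stopping times. When $\sigma_i<\infty$, put $\psi_i(z)=1-\langle w_{\sigma_i},z\rangle$.

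For each integer $0\le h<n_1$ with $\rho2^h>a$, put $q_h=a/(\rho2^h)<1$. Let $\theta_{i,h}$ be the least $\theta$ with $\mu(\psi_i>\theta)\le q_h$. Then also $\mu(\psi_i\ge\theta_{i,h})\ge q_h$.

For these $h$ and for $0\le i\le j<n^r$, consider the following bad events.

* $F_{i,h}$: $\sigma_i<\infty$, and no round $t\in(\sigma_i,\sigma_i+2^h]$ has both $\tilde y_t=k$ and $\psi_i(z_t)\ge\theta_{i,h}$.
* $F'_{i,j,h}$: $\sigma_j<\infty$, and at least $g$ rounds $t\in(\sigma_j,\sigma_j+2^{h+1}]$ have $\psi_i(z_t)>\theta_{i,h}$.

By (E), $\mathbb P(F_{i,h})\le(1-\rho q_h)^{2^h}\le e^{-a}$. Given the history up to $\sigma_j$, the count in $F'_{i,j,h}$ is binomial with mean at most $2a/\rho\le g/6$. So $\mathbb P(F'_{i,j,h})\le(e/6)^g\le e^{-a}$. The probability that some bad event occurs is at most $2n^{2r}n_1e^{-a}$.

### A.3. Induction on the rank

**Lemma 2.** *Suppose that no bad event occurs and that $\sigma_{n^r}\le T$. For $1\le p\le r+1$, every interval $(\sigma_b,\sigma_{b+n^{p-1}}]$ with $b+n^{p-1}\le n^r$ has rank at least $p$.*

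*Proof.* For $p=1$ the interval contains an update. Assume the claim for some $p\le r$, and take an interval with $n^p$ large updates. Cut it, at the times $\sigma_i$, into $n$ consecutive *blocks* of $n^{p-1}$ large updates. Gather these into $mn_1n_2$ consecutive *groups* of $g$ blocks.

The duration of a group lies in $[g,T]$. It therefore lies in $[2^h,2^{h+1})$ for some $h<n_1$, and $2^{h+1}>g$ ensures $\rho2^h>a$. The mass of a group lies in $(\tau/S,2B]$. It therefore lies in $[\lambda,2\lambda)$ for one of $n_2$ values of $\lambda$. Hence some $m$ groups share the same pair $(h,\lambda)$. Let $I$ be the first of them, starting after $\sigma_i$, and let $I'$ be the last, starting after $\sigma_j$.

As $F_{i,h}$ does not occur, some $t\in I$ has $\tilde y_t=k$ and $\psi_i(z_t)\ge\theta_{i,h}$. By (A.1),
$$\theta_{i,h}\le1-\langle w_{t-1},z_t\rangle+\langle w_{t-1}-w_{\sigma_i},z_t\rangle\le S\Lambda(I)\le2S\lambda .$$
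As $F'_{i,j,h}$ does not occur, one of the $g$ blocks of $I'$, say $J=(s,s']$, satisfies $\psi_i(z_t)\le\theta_{i,h}$ for all $t\in J$.

Put $G=(\sigma_i,s]$. It contains $m-1$ of the selected groups, so $\Lambda(G)\ge(m-1)\lambda$. For $t\in J$ with $\alpha_t>0$, (A.1) gives
$$\langle w_s-w_{\sigma_i},z_t\rangle=\langle w_t-w_{\sigma_i},z_t\rangle-\langle w_t-w_s,z_t\rangle\le\psi_i(z_t)+\Lambda(J)\le4S\lambda .$$
The point $v=(w_s-w_{\sigma_i})/\Lambda(G)$ is a convex combination of examples updated in $G$. Its inner product with every example updated in $J$ is at most $4S/(m-1)\le\delta$, and the same bound holds for their convex combinations. By induction, $J$ has rank at least $p$. Adding $v$ to the corresponding $p$ points proves the claim for $p+1$. ∎

By Lemmas 1 and 2, $\mathbb P(N_k(T,\tau)\ge n^r)\le2n^{2r+1}e^{-a}$. We have $n\le c_1aM$ and $M>2$, with $c_1$ depending only on $B$ and $C$. So there is $c_2$, with the same dependence, such that
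$$\mathbb P\big(N_k(T,\tau)\ge(c_1aM)^r\big)\le e^{-a/2}\qquad\text{for all }a\ge c_2\log M .$$
Taking $a=c_2\log M+2\log(1/\beta)$ gives the tail bound. Integrating over $a$ gives the expectation bound. ∎

## Appendix B. Proof of Theorem 2

The construction has $m$ levels. Each significant update at one level undoes the work of the level below, which must then start again.

### B.1. The distribution

Choose $b\in(0,1/2]$ with $m(1+b^2)/(1-b)^2<B$, and put $\nu=b^2/(1+b^2)\le1/5$. Set
$$Q=(\log T)^{2m+1},\qquad P=\Big\lfloor\frac{\log T}{2m\log Q}\Big\rfloor,\qquad L=\Big\lfloor\frac{\log T}{(2m+2)\log(1/\nu)}\Big\rfloor .$$
Put $L'=(2m+2)L$ and $s_j=\nu^{2L(m+1-j)}$ for $0\le j\le m$. Thus $s_0=\nu^{L'}\ge1/T$ and $s_{j-1}=\nu^{2L}s_j$. Note that $\nu^{-L}$ grows as a positive power of $T$. Throughout, $T$ is large.

Take an orthonormal family made of $e_1,\dots,e_m$ and $T^3$ *spare* vectors. For $1\le j\le m$ and $0\le i<P$, an example of *type* $(j,i)$ and *level* $j$ is
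$$z=\frac{e_j-b\,e_{j-1}}{1-is_j}.$$
Here $e_0$ stands for a spare vector, drawn uniformly at each occurrence. Order the types as
$$(1,P-1),\dots,(1,0),\ (2,P-1),\dots,(2,0),\ \dots,\ (m,0),$$
and give them probabilities proportional to $Q^{-1},Q^{-2},\dots,Q^{-mP}$. All labels equal 1.

Let $u=\sum_ju^je_j$, where $u^1=1$ and $u^j=1+bu^{j-1}$. Then $\langle u,z\rangle\ge1$, $\|u\|^2\le m/(1-b)^2$ and $\|z\|^2\le(1+b^2)/(1-Ps_m)^2$. As $Ps_m\to0$, rescaling to the unit ball gives (S), with $u_1=u$ and $u_k=-u$ for $k\neq1$. Rescaling does not change the losses when $C=\infty$, so we keep the original scale.

With probability at least $1-1/T$, no spare vector is drawn twice in $T$ rounds. We analyse the updates on this event. Let $w$ be the first separatrix, $\xi_j=u^j-\langle w,e_j\rangle$ and $\xi_0=0$. Say that a type is *played* when it is drawn and the response is 1. Playing $(j,i)$ has the effect
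$$\xi_j\leftarrow\xi_j-\lambda,\qquad \xi_{j-1}\leftarrow\xi_{j-1}+b\lambda\ \ (\text{if }j\ge2),\qquad \lambda=\frac{[\xi_j-b\xi_{j-1}-is_j]_+}{1+b^2}, \tag{B.1}$$
and its loss is at least $\lambda$. By induction all $\xi_j\ge0$, and an update of type $(j,i)$ never brings $\xi_j$ below $is_j$. Also $\xi_j\le\|u-w\|\le\|u\|\le\sqrt B$.

### B.2. Sweeps

We divide time recursively into *sweeps*. A $0$-sweep is empty. A $j$-sweep is a $(j-1)$-sweep followed by phases $i=P-1,\dots,0$. Phase $i$ consists of $L'$ repetitions of the following instruction: *wait until type $(j,i)$ is played, then perform a $(j-1)$-sweep.*

A sweep is *clean* if, during each of its waits, no type rarer than the awaited one is played.

An $m$-sweep contains $W=(PL'+1)^m-1=O(\log^{2m}T)$ waits. If the awaited type has probability $p$, it is played at each round with probability at least $\rho p$. The rarer types have total probability at most $p/(Q-1)$. A wait is therefore unclean with probability at most $1/(\rho(Q-1))$. Its mean duration is at most $Q^{mP}/\rho\le\sqrt T/\rho$. By the union bound and Markov's inequality, the $m$-sweep starting at time 0 is clean and ends before $T$ with probability $1-o(1)$.

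**Lemma 3.** *Consider a clean $j$-sweep within the first $T$ rounds, with $j\ge1$.*

*(a) It ends with $\xi_j\le s_j$.*

*(b) If it starts with $\xi_j\ge Ps_j$, it contains at least $(PL)^j$ updates of loss above $1/T$.*

*Proof.* We use induction on $j$, noting that $\xi_0\le s_0$ always holds. No type of level above $j$ is played during the sweep, so $\xi_j$ does not increase. In phase $i$, call $\xi_j-is_j$ the *gap*, and let $G_n$ be its value after $n$ repetitions.

(a) Each repetition starts with $\xi_{j-1}\le s_{j-1}$. During the wait, the only level-$j$ types played before the awaited one are the $(j,i')$ with $i'>i$. Suppose they lower $\xi_j$ by a total $x\ge0$. Just before the awaited update, $\xi_{j-1}\le s_{j-1}+bx$. The $(j-1)$-sweep that follows leaves $\xi_j$ unchanged. By (B.1),
$$G_{n+1}\le\nu(G_n-x)+\frac{b(s_{j-1}+bx)}{1+b^2}\le\nu G_n+\frac{s_{j-1}}2 .$$
Iterating this inequality gives
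$$G_{L'}\le\nu^{L'}\sqrt B+s_{j-1}\le(\sqrt B+1)s_{j-1}<\nu^Ls_j. \tag{B.2}$$
The case $i=0$ proves (a).

(b) Before phase $i$, the level-$j$ types played in the sweep all have index above $i$. Hence $G_0\ge s_j$. The types $(j,i')$ with $i'>i$ cannot lower the gap below $s_j$, and cause no update once it is at most $s_j$. The awaited update leaves at least a fraction $\nu$ of a positive gap. Therefore
$$G_{n+1}\ge\nu\min(G_n,s_j).$$
Together with (B.2), this shows that at least $L$ repetitions start with a gap in $[\nu^Ls_j,s_j]$. In each of them $x=0$, and the awaited update has
$$\lambda\ge\frac{\nu^Ls_j-bs_{j-1}}{1+b^2}\ge\frac{\nu^Ls_j}2=\frac{\nu^{-L}s_{j-1}}2>\frac1T .$$
This proves (b) for $j=1$. For $j\ge2$, the update leaves $\xi_{j-1}\ge b\lambda\ge Ps_{j-1}$. The next $(j-1)$-sweep then contains $(PL)^{j-1}$ updates of loss above $1/T$. Summing over $L$ repetitions in each of the $P$ phases gives (b). ∎

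Initially $\xi_m\ge1\ge Ps_m$. So with probability $1-o(1)$ we have $N_1(T,1/T)\ge(PL)^m$, and $PL$ is of order $\log^2T/\log\log T$.

To stay in $\mathbb R^m$, drop the spare vectors and use $z=e_1/(1-is_1)$ at level 1. Playing $(1,i)$ now replaces $\xi_1$ by $\min(\xi_1,is_1)$. A clean 1-sweep ends with $\xi_1=0$. If it starts with $\xi_1\ge Ps_1$, each phase contains an update of loss at least $s_1>1/T$. The induction step is unchanged and gives $P(PL)^{m-1}$ updates. ∎

## Appendix C. Proof of Theorem 3

We find $\tau=\tau(T)$ such that, at each round $t\le T$ and given the past, the event $\{\tilde y_t=k,\ 0<l_t\le\tau\}$ has probability $O(1/T)$. Then $\mathbb EN_k(T,0)\le\mathbb EN_k(T,\tau)+O(1)$, and Theorem 1 applies. It suffices to have $\log(1/\tau)=O(\log T)$, or $O(\log^3T)$ for the Laplacian kernel in even dimension. Constants may depend on $d$, $X$, $B$ and the density bound, and $T$ is large.

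**Linear kernel.** The event requires $1-\tau\le|\langle w,x_t\rangle|<1$. Since $\|x_t\|\le1$, this forces $\|w\|\ge1/2$. So $x_t$ lies in one of two slabs of width at most $2\tau$, and $\tau=1/T$ works.

**Laplacian kernel.** Rescale the inputs so that $\sigma=1$, and let $X_\pm=\{x\in X:\pm u_k(x)\ge1\}$. The reproducing property gives $|u_k(x)-u_k(x')|^2\le2B\|x-x'\|$. So $X_+$ and $X_-$ are at distance at least $2b$, where $b=1/B$. By (A.2), the current separatrix has the form
$$w(x)=\sum_ia_ie^{-\|x-x_i\|},\qquad\sum_i|a_i|\le2B .$$
There are at most $T$ terms, with $a_i>0$ for $x_i\in X_+$ and $a_i<0$ for $x_i\in X_-$. By symmetry, it suffices to show that $\{x\in X_+:|w(x)-1|\le\tau\}$ has volume $O(1/T)$ for every such $w$.

Call $x\in X_+$ *regular* if it is at distance at least $T^{-2}$ from every $x_i$. The other points of $X_+$ have total volume $O(1/T)$.

### C.1. The separatrix is not flat at regular points

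Let $\mathcal L=1-\Delta$, where $\Delta$ is the Laplace operator. Define
$$\Psi_m(s)=\frac1{\sqrt\pi}\int_0^\infty e^{-t-s^2/(4t)}\,t^{-m-1/2}\,dt,\qquad\gamma_m=\prod_{i=0}^{m-1}\Big(\frac{d-1}2-i\Big).$$
The subordination formula states that $\Psi_0(s)=e^{-s}$. The function $H=t^{-d/2}e^{-t-\|x\|^2/(4t)}$ satisfies $\mathcal LH=-\partial_tH$. Integrating by parts $m$ times against $t^{(d-1)/2}$ gives
$$\mathcal L^me^{-\|x\|}=\gamma_m\Psi_m(\|x\|)\qquad(x\ne0).$$

**Lemma 4.** *There are a constant $\eta>0$ and an integer $m_*\geq1$ such that, for every such $w$ and every regular $x$, $|\mathcal L^mw(x)-1|\ge\eta$ for some $m\le m_*$. One can take $m_*=(d+1)/2$ for odd $d$, and $m_*=O(\log T)$ for even $d$.*

*Proof.* For odd $d$, we have $\gamma_{(d+1)/2}=0$ and the claim follows. Let $d$ be even. The factors of $\gamma_m$ are then distinct non-zero half-integers. So $|\gamma_m|\ge1/4$, and $|\gamma_m|\ge m!/c^m$ for a constant $c$.

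*Distant prototypes.* This step is a form of the anti-locality of fractional operators (Segal and Goodman (1965)), which we prove directly. Let $\omega$ be a finite signed measure on the shell $\{b\le\|y\|\le b+\operatorname{diam}X\}$. We claim that the numbers $A_m(\omega)=\gamma_m\int\Psi_m(\|y\|)\,d\omega$ are not all equal to 1.

Suppose they are. Define $F(v)=0$ for $v\le0$, and for $v>0$,
$$F(v)=\pi^{-1/2}v^{-3/2}e^{-1/v}\int e^{-v\|y\|^2/4}\,d\omega(y).$$
The substitution $t=1/v$ gives $\int v^mF(v)\,dv=1/\gamma_m$. As $|F(v)|=O(e^{-b^2v/4})$, the Fourier transform $\hat F$ is analytic in a strip around the real axis. Its Taylor series at 0 is $\sum_m(\mathrm i\zeta)^m/(m!\,\gamma_m)$. This series is entire and bounded by $\exp(2\sqrt{c|\zeta|})$, so $\hat F$ has exponential type zero. Since $F\in L^2$, the Paley–Wiener theorem gives $F=0$. This contradicts $\int F=1$.

The measures of total variation at most $2B$ on the shell form a weak-* compact set, on which each $A_m$ is continuous. The open sets $\{\omega:\max_{m\le\ell}|A_m(\omega)-1|>1/\ell\}$ increase with $\ell$ and cover it. One of them therefore covers it. Fix that $\ell$ and put $\eta=1/(2\ell)$.

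*Nearby prototypes.* Write $w=w'+w''$, where $w'$ collects the terms with $\|x-x_i\|<b$. Their coefficients are positive. Let $A$ be their sum. By the previous step, $|\mathcal L^mw''(x)-1|>2\eta$ for some $m\le\ell$.

Suppose first that $A\le T^{-4\ell-1}$. For $m\le\ell$ and $s\ge T^{-2}$ we have $\Psi_m(s)=O(T^{4\ell})$. Hence $|\mathcal L^mw'(x)|\le\eta$, and we are done.

Suppose now that $A>T^{-4\ell-1}$. The function $\Psi_m$ is positive and decreasing. Substituting $t=4t'$ gives $\Psi_m(2b)\le2\cdot4^{-m}\Psi_m(b)$. Restricting the integral to $[1/8,1/4]$ gives $\Psi_m(b)\ge c'4^m$ for a constant $c'>0$. All negative terms of $w$ are centred at distance at least $2b$ from $x$, so
$$\sum_ia_i\Psi_m(\|x-x_i\|)\ge\Psi_m(b)\big(A-4B\,4^{-m}\big).$$
Take the least $m$ for which $4^m$ exceeds a large constant times $T^{4\ell+1}$. Then $m=O(\log T)$ and $|\mathcal L^mw(x)|\ge2$. ∎

### C.2. Volume of the nearly flat set

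We use two classical inequalities for a polynomial $p$ of degree at most $D$ on a cube $Q\subset\mathbb R^d$ of side $h$.

* Markov's inequality: $\sup_Q|\partial_jp|\le(2D^2/h)\sup_Q|p|$.
* The Remez inequality of Brudnyi and Ganzburg (1973): $\sup_Q|p|\le(4d|Q|/|E|)^D\sup_E|p|$ for every measurable $E\subset Q$ of positive volume.

Put $D=2m_*$, $h=T^{-c_3D}$ and $\tau=h^{D+1}$, with a constant $c_3\ge3$ chosen below. Partition $\mathbb R^d$ into cubes of side $h$. Suppose that a cube $Q$ contains a regular point $x$, and that $|w-1|\le\tau$ on a set $E\subset Q$ with $|E|\ge|Q|/T$.

For real $y\ne0$, the function $e^{-\|\cdot\|}$ extends holomorphically, with modulus at most 1, to the complex ball of radius $\|y\|/4$ around $y$. Indeed, the sum of the squared coordinates has positive real part there. So $w-1$ is holomorphic and bounded by $2B+1$ on the complex ball of radius $T^{-2}/4$ around $x$.

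Let $p$ be the Taylor polynomial of $w-1$ at $x$, of degree $D$. Cauchy's estimates along lines through $x$ give
$$\sup_Q|w-1-p|\le2(2B+1)\big(4\sqrt d\,hT^2\big)^{D+1}.$$
Hence $\sup_E|p|\le T^{c_4D}h^{D+1}$, with $c_4$ independent of $c_3$. For $m\le m_*$, the expression $\mathcal L^mp(x)=\mathcal L^mw(x)-1$ is a signed sum of $(d+1)^m$ derivatives of $p$ of order at most $D$. The two inequalities above give
$$|\mathcal L^mw(x)-1|\le(d+1)^D(2D^2/h)^D(4dT)^D\,T^{c_4D}h^{D+1}\le T^{c_5D}h,$$
with $c_5$ independent of $c_3$. Taking $c_3=c_5+3$ contradicts Lemma 4 for large $T$.

Thus $|w-1|\le\tau$ on less than a fraction $1/T$ of each cube containing a regular point. These cubes have bounded total volume, which gives the required $O(1/T)$ estimate. Finally, $\log(1/\tau)=c_3D(D+1)\log T$. This is $O(\log T)$ for odd $d$ and $O(\log^3T)$ for even $d$. ∎
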